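\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\wh}{\widehat}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}

\title{\bf A Short Proof of the Convergence Rates for Projected Estimation of
Matrix-Variate Factor Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rates in the main theorem of
Gao and Tsay (2023a) on matrix-variate factor models with prominent white noise.
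All iterates of their algorithm stay in one non-random ellipsoid, so a variance
bound and Wedin's inequality control every iteration at once. The theorem cannot
be proved exactly as printed: we give a counterexample to its first half, which
concerns the factor loadings. After stating the non-degeneracy conditions that
the original proof leaves implicit, we prove that half under a corrected
sample-size condition. When the noise is at least as strong as the factors, this
condition is already assumed in a lemma of the original proof. Otherwise its
exponent is the best possible. For independent sub-Gaussian errors, no
sample-size condition is needed. The second half, on the noise loadings, is
proved with the printed rate and sample-size condition, given an eigengap that
is automatic unless the noise spikes are very weak.
\end{abstract}

\noindent\textbf{Keywords}: Factor Model, Matrix Time Series, Iterative
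Projection, Strong Mixing, Singular Subspace

\section{Introduction}

Economic and environmental data often arrive as a sequence of large matrices,
and factor models are a standard way to reduce their dimension. One line of work
estimates the loadings from lagged autocovariances, to which white noise does
not contribute. See Lam et al.\ (2011) for vectors, Wang et al.\ (2019) for
matrices, and Chen et al.\ (2022) for tensors. The loading on one side of the
matrix can be estimated more accurately if the other side is first projected to
a low dimension, as in Yu et al.\ (2022) and Han et al.\ (2024).

Gao and Tsay (2023a), henceforth GT, iterate such projections in a model whose
noise covariance has diverging eigenvalues. Their main result, Theorem 1, has
two halves. The first gives rates for the factor loading spaces, and the second
gives rates for the spaces that remove the prominent noise. Their proof has nine
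lemmas, two of which are referred to other papers. It expands the sample
autocovariances term by term and follows four parameter regimes.

The main difficulty is that each projection after the first depends on the data.
Han et al.\ (2024) handle this, for essentially the same iteration, by
concentration inequalities for independent Gaussian errors. The deterministic
bounds of Luo et al.\ (2021) take suprema of the noise over low-rank directions
as their input. Chen et al.\ (2026) treat a contemporaneous version of the
iteration under exponential-type tails and exponentially decaying mixing
coefficients. GT assume only finitely many moments and a summability condition
on the mixing coefficients, so these results do not give their theorem.

Our idea is as follows. Let $P_1$ be an orthonormal basis of the back loading
space. Every unit vector within distance $\ve$ of that space equals $Kw$, where
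$K=[P_1,\ve I]$ and $\|w\|^2\le2$. The sampling error under \emph{any}
projection close to $P_1$ is therefore dominated by the sampling error under the
single \emph{non-random} matrix $K$. The latter is bounded by adding up
variances. For a suitable $\ve$ the next iterate is again within $\ve$ of the
truth, and induction finishes the proof. No expansion into factor and noise
terms, separation of regimes, or contraction estimate is needed.

The ingredients are not new. We use singular vectors of unfolded autocovariances
as in Chen et al.\ (2022), entrywise variance bounds as in Lam et al.\ (2011),
and the inequality of Wedin (1972). Enclosing a set in an ellipsoid to bound a
supremum by a second moment is familiar in learning theory; see Mendelson
(2002). Our contribution is to use this device to trap the iteration.

Our statements differ from the printed theorem in three ways. First, its first
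half is false without a further condition (Example~\ref{ex1}). We prove it under
either a corrected sample-size condition or independent sub-Gaussian errors.
Remark~\ref{rm1} describes the range that we leave undecided. Second, we state
the non-degeneracy conditions that GT use implicitly. Third, GT describe the
target of the second half in two inequivalent ways. We prove their bound for the
target in their Section 3, and a bound with a bias term for the other.

Section~\ref{sec2} recalls the model and the estimators, and Section~\ref{sec3}
states the results. Section~\ref{sec4} contains the counterexamples,
Section~\ref{sec5} concludes, and the Appendix has the proofs. We write
$\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius
norm, $\M(H)$ for the column space of $H$, and $\sigma_j$ and $\lambda_j$ for
the $j$th largest singular value and eigenvalue. A matrix $H$ is semi-orthogonal
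if $H'H=I$. The positive constants $c$ and $C$, and those implied by $\lesssim$
and $\asymp$, do not depend on $(p_1,p_2,T)$.

\section{Models and Methodology}\label{sec2}

\subsection{Setting}

We observe the $p_1\times p_2$ matrices
\begin{equation}\label{model}
Y_t=L_1F_tR_1'+L_2\xi_tR_2'+\eta_t,\qquad t=1,\dots,T,
\end{equation}
where $F_t$ is $r_1\times r_2$ and $\xi_t$ is $k_1\times k_2$. The processes
$F_t,\xi_t,\eta_t$ are centred, weakly stationary, and uncorrelated with one
another at all lags, and $\xi_t$ and $\eta_t$ are white noises. The orders
$r_i,k_i$ are known and fixed, and $T,p_1,p_2\to\infty$ with $p_1\asymp p_2$.
Let $A_i$ and $P_i$ be orthonormal bases of $\M(L_i)$ and $\M(R_i)$. Let $B_1$
and $Q_1$ be orthonormal complements of $A_1$ and $P_1$.

\subsection{Estimation}

Fix $k_0\ge1$. With $y_t=\vc(Y_t)$, define for $0\le k\le k_0$
\[
\wh\Sigma_k=\frac1T\sum_{t=k+1}^Ty_ty_{t-k}',\qquad
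\Sigma_k=E\wh\Sigma_k,\qquad \Delta_k=\wh\Sigma_k-\Sigma_k .
\]

\subsubsection{Iterated Projections}

For a semi-orthogonal $V=[v_1,\dots,v_{r_2}]$ with $p_2$ rows, let $\wh G(V)$
consist of the blocks
\begin{equation}\label{blocks}
\frac1T\sum_{t=k+1}^TY_tv_i(Y_{t-k}v_j)'
=(v_i\otimes I_{p_1})'\,\wh\Sigma_k\,(v_j\otimes I_{p_1}),
\qquad 1\le k\le k_0,\quad 1\le i,j\le r_2,
\end{equation}
placed side by side. The matrix that GT diagonalize is $\wh G(V)\wh G(V)'$.
Start from a non-random semi-orthogonal $\wh P_{0,1}=P_{0,1}$. For $i\ge0$, let
$\wh A_{i,1}$ hold the $r_1$ leading left singular vectors of
$\wh G(\wh P_{i,1})$. The same construction, applied to $Y_t'$ and
$\wh A_{i,1}$, gives $\wh P_{i+1,1}$. The final iterates, under any stopping
rule, are denoted by $\wh A_1,\wh P_1$, and their orthonormal complements by
$\wh B_1,\wh Q_1$.

\subsubsection{Two-Way Projected Principal Components}

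This step originates in Gao and Tsay (2023b). Cut a matrix $H$ with $p_1p_2$
rows into $p_2$ consecutive blocks of $p_1$ rows, and let $\cU(H)$ consist of
these blocks placed side by side. Put
\[
\Pi=Q_1Q_1'\otimes B_1B_1',\quad
\wh\Pi=\wh Q_1\wh Q_1'\otimes\wh B_1\wh B_1',\quad
N=\cU(\Sigma_0\Pi),\quad \wh N=\cU(\wh\Sigma_0\wh\Pi).
\]
The matrices $S_1$ and $\wh S_1$ of GT are $NN'$ and $\wh N\wh N'$. As in their
Section 3, $B_2$ and $\wh B_2$ hold the eigenvectors of $S_1$ and $\wh S_1$ for
the $p_1-k_1$ smallest eigenvalues. The transposed data give $S_2$, $Q_2$ and
$\wh Q_2$. Section 2 of GT identifies $B_2$ and $Q_2$ with orthonormal
complements of $A_2$ and $P_2$. We denote these complements by $A_2^\perp$ and
$P_2^\perp$.

\section{Theoretical Properties}\label{sec3}

We use the following assumptions, in which $f_t=\vc(F_t)$.

\begin{assumption}\label{a1}
The strong mixing coefficients of $\{y_t\}$ satisfy
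$\sum_{m\ge1}\alpha(m)^{1-2/\gamma}\le C$ for some $\gamma>2$.
\end{assumption}

\begin{assumption}\label{a2}
$E\|f_t\|^{2\gamma}$, $E\|\xi_t\|_F^{2\gamma}$ and
$E|h'\vc(\eta_t)|^{2\gamma}$ are at most $C$ for all $t$ and all unit vectors
$h$.
\end{assumption}

\begin{assumption}\label{a3}
For $i=1,2$ and some $\delta_i\in[0,1]$, all singular values of $L_i$ are of
order $p_1^{(1-\delta_i)/2}$, and all those of $R_i$ are of order
$p_2^{(1-\delta_i)/2}$.
\end{assumption}

\begin{assumption}\label{a4}
(i) $\sum_{k=1}^{k_0}\|\Cov(F_t'u,f_{t-k})\|_F^2\ge c\|u\|^2$ for all $u$, and
likewise with $F_t$ in place of $F_t'$.
(ii) $\sigma_{r_2}(P_{0,1}'P_1)\ge c$.
\end{assumption}

\begin{assumption}\label{a5}
(i) $\|A_1'A_2\|$ and $\|P_1'P_2\|$ are at most $1-c$.
(ii) The eigenvalues of $\Cov(\vc\xi_t)$ are at least $c$.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} are the mixing, moment and strength conditions of
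GT, read uniformly in the dimensions. The moment bound on $\xi_t$ follows from
theirs when the law of $\xi_t$ does not vary with the dimensions.
Assumption~\ref{a5}(i) is their Assumption 5(ii), because
$\sigma_{r_1}^2((A_2^\perp)'A_1)=1-\|A_2'A_1\|^2$. We do not need their
Assumption 3(ii).

Assumptions \ref{a4} and \ref{a5}(ii) are not listed by GT. However, the
eigenvalue lower bounds in their Lemmas 4 and 7, and for $S_1$, require
conditions of this kind. For example, the population version of
$\wh G(P_{0,1})$ vanishes if $F_t$ is white or $P_{0,1}'P_1=0$. We use
Assumption~\ref{a4}(ii) only to obtain the lower bound (\ref{signal}) at the
starting value.

The next assumption is used only in Theorem~\ref{t1}(iii).

\begin{assumption}\label{a6}
The $\eta_t$ are independent over time, the sequence $\{\eta_t\}$ is independent
of $\{(F_t,\xi_t)\}$, and $E\exp\{h'\vc(\eta_t)\}\le\exp(C\|h\|^2)$ for all $h$.
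\end{assumption}

For $n\times m$ semi-orthogonal matrices $U$ and $V$, let
\[
d(U,V)=\|UU'-VV'\|=\|(I-UU')V\|.
\]
This distance is unchanged on passing to orthogonal complements. GT use
$D(U,V)=(2m)^{-1/2}\|UU'-VV'\|_F$. Since $UU'-VV'$ has rank at most
$2\min(m,n-m)$,
\begin{equation}\label{dist}
D\le d\ \text{ always},\qquad D\asymp n^{-1/2}d\ \text{ if $n-m$ is fixed}.
\end{equation}
Finally, put
\[
p=\sqrt{p_1p_2},\quad a=p^{1-\delta_1},\quad b=p^{1-\delta_2},\quad
s=\max(a,b),\quad q=\max(s,\sqrt p\,).
\]
Thus $a$ and $b$ are the sizes of the first two terms in (\ref{model}), and
$1\le s\le q\le p$. The four rates of GT are values of one expression:
\[
\rho:=\frac{q^2}{a^2\sqrt T}\asymp
\begin{cases}
T^{-1/2},&\delta_1\le\delta_2,\ \delta_2\le1/2,\\
(p_1p_2)^{\delta_1-\delta_2}T^{-1/2},&\delta_1>\delta_2,\ \delta_2\le1/2,\\
T^{-1/2},&\delta_1\le1/2,\ \delta_2>1/2,\\
p_1^{\delta_1}p_2^{\delta_1-1}T^{-1/2},&\delta_1>1/2,\ \delta_2>1/2.
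\end{cases}
\]

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold, and put
$d^*=\sup_{i\ge0}\max\{d(\wh A_{i,1},A_1),d(\wh P_{i+1,1},P_1)\}$.

\noindent(i) The first iterate satisfies $d(\wh A_{0,1},A_1)=O_p(\rho)$.

\noindent(ii) If
\begin{equation}\label{size}
\theta:=\frac{sp}{a^2\sqrt T}
=\max(p^{\delta_1},p^{2\delta_1-\delta_2})\,T^{-1/2}\to0,
\end{equation}
then $d^*=O_p\{sq/(a^2\sqrt T)\}$, and hence $d^*=O_p(\rho)$.

\noindent(iii) Under Assumption~\ref{a6}, $d^*=O_p(\rho)$ with no condition
relating $T$ to $p$.

\noindent In cases (ii) and (iii), $D(\wh A_1,A_1)$, $D(\wh P_1,P_1)$,
$D(\wh B_1,B_1)$ and $D(\wh Q_1,Q_1)$ are therefore all $O_p(\rho)$.
\end{theorem}

\begin{remark}\label{rm1}
(i) The bounds are uniform in the number of iterations. When
$\delta_1,\delta_2>1/2$, part (ii) improves the rate of GT by the factor
$s/\sqrt p\to0$.

(ii) In place of (\ref{size}), the printed theorem assumes
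$p^{2(\delta_1-\delta_2)}T^{-1/2}\to0$. Example~\ref{ex1} shows that this is
insufficient. If $\delta_1\le\delta_2$, then (\ref{size}) reads
$T\gg p^{2\delta_1}$, and the same example shows that no smaller power of $p$
works for all $\gamma>2$.

(iii) If $\delta_1\ge\delta_2$, then (\ref{size}) is exactly the hypothesis
$p_1^{\delta_1-\delta_2}p_2^{\delta_1}T^{-1/2}\to0$ of Lemma 7 of GT, through
which their proof passes. We do not claim that it is optimal when
$\delta_1>\delta_2$. Without Assumption~\ref{a6}, we neither prove nor refute
the printed rate for $T$ between
$\max(p^{2\delta_1},p^{4(\delta_1-\delta_2)})$ and $p^{4\delta_1-2\delta_2}$.
\end{remark}

We turn to the second half, which does not need (\ref{size}). Put
\[
\kappa=\sqrt p/b^2=p^{2\delta_2-3/2},\qquad
\omega=d(\wh B_1,B_1)+d(\wh Q_1,Q_1).
\]

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $p^{2\delta_2}T^{-1/2}\to0$.
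If $\delta_2<3/4$, then
\begin{equation}\label{gap}
\lambda_{k_i}(S_i)-\lambda_{k_i+1}(S_i)\gtrsim b^4,\qquad i=1,2,
\end{equation}
for large $p$. For any $\delta_2$, whenever (\ref{gap}) holds,
\begin{equation}\label{second}
d(\wh B_2,B_2)+d(\wh Q_2,Q_2)
=O_p\big\{(1+\kappa)p^{2\delta_2}T^{-1/2}+(1+\kappa)^2\omega\big\}.
\end{equation}
With or without (\ref{gap}),
\begin{equation}\label{bias}
d(\wh B_2,A_2^\perp)+d(\wh Q_2,P_2^\perp)
=O_p\big(p^{2\delta_2}T^{-1/2}+\omega+\kappa\big).
\end{equation}
\end{theorem}

\begin{remark}
The coefficients in (\ref{second}) are those printed by GT, since
\begin{align*}
(1+\kappa)p^{2\delta_2}&\asymp p_1^{\delta_2}p_2^{\delta_2}
 +p_1^{-1+2\delta_2}p_2^{-1/2+2\delta_2},\\
(1+\kappa)^2&\asymp1+p_1^{-1+\delta_2}p_2^{-1/2+\delta_2}
 +p_1^{-2+2\delta_2}p_2^{-1+2\delta_2}.
\end{align*}
Their bounds have $D$ on both sides. They follow on multiplying (\ref{second})
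by $p^{-1/2}$ and using (\ref{dist}). Example~\ref{ex2} shows that a gap
condition is needed when $\delta_2\ge3/4$, and that (\ref{bias}) needs a bias
term.
\end{remark}

\section{Counterexamples}\label{sec4}

The examples explain the hypotheses and are not used in the proofs. In both,
$p_1=p_2=p$, $r_1=r_2=k_1=k_2=k_0=1$, and
$Y_t=aF_tA_1P_1'+b\,\xi_tA_2P_2'+\eta_t$. Heavy tails are known to harm spectral
methods for tensors; see Auddy and Yuan (2022). In our first example, each
iteration amplifies a single outlying observation.

\begin{example}\label{ex1}
Let $\delta_1,\delta_2\in(0,1)$, let $p$ be even, and let
$T=\lfloor p^\beta\rfloor$ with $\beta>0$. Choose an orthonormal basis
$e_1,\dots,e_p$ in which $e_1$ and $e_2$ have entries $\pm p^{-1/2}$. Set
\[
A_1=P_1=e_1,\qquad A_2=P_2=e_2,\qquad P_{0,1}=(e_1+e_3)/\sqrt2 .
\]
Let $\chi_t$ and $\xi_t$ be random signs, let $I_t$ be Bernoulli with mean
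$1/T$, and let $g_t$ and $h_t$ have the form $\sum_{j\ge3}\pm e_j$ with random
signs. All signs are fair, and all signs and indicators are independent. For a
number $\mu\in[1,T^{1/(2\gamma)}]$, define
\[
F_t=\mu^{I_{t+1}}(\chi_t+\chi_{t-1}),\qquad \eta_t=\mu I_t\,g_th_t' .
\]
The process $(Y_t,F_t)$ is stationary and $1$-dependent, with
$\Cov(F_t,F_{t-1})\ge1$ and $E|F_t|^{2\gamma}\le C$. The noise $\eta_t$ is
white, independent of $\{\xi_t\}$ and uncorrelated with $\{F_t\}$. Khintchine's
inequality, $E|\sum\pm x_j|^{2\gamma}\le C(\sum x_j^2)^\gamma$, and Minkowski's
inequality give, for every matrix $H$,
\[
E|\operatorname{tr}(H'\eta_t)|^{2\gamma}\le E|g_t'Hh_t|^{2\gamma}
\lesssim E\|Hh_t\|^{2\gamma}\lesssim\|H\|_F^{2\gamma}.
\]
Thus Assumptions 1--5 of GT hold, as do our Assumptions \ref{a1}--\ref{a5}.

Consider the event on which
\begin{itemize}
\item exactly one of $I_1,\dots,I_{T+1}$ is nonzero, say $I_\tau$, and
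$2\le\tau<T$;
\item $\chi_{\tau+1}=-\chi_\tau$ and $\chi_{\tau-1}=\chi_{\tau-2}$, so that
$F_{\tau+1}=0$ and $|F_{\tau-1}|=2\mu$;
\item $\wh r:=T^{-1}\sum_{t=2}^TF_tF_{t-1}$ lies in $[1/2,2]$.
\end{itemize}
Given the first requirement, $\wh r=1+o_p(1)+O(\mu/T)$. Hence the probability of
the event tends to $\exp(-1)/4$.

On this event the iteration can be solved exactly. Write
$\eta_\tau=\mu(p-2)uv'$, where $u=g_\tau/\sqrt{p-2}$ and $v=h_\tau/\sqrt{p-2}$.
Let $V\perp e_2$ be a unit vector with $e_1'V\ne0$, and put $x=v'V/e_1'V$. Then
\[
Y_tV=(e_1'V)\{aF_te_1+1_{\{t=\tau\}}\mu(p-2)xu\}.
\]
Since $F_{\tau+1}=0$, it follows that
\[
\wh G(V)=a^2(e_1'V)^2\,\wh r\,(e_1+\Lambda xu)e_1',\qquad
\Lambda=\frac{\mu(p-2)F_{\tau-1}}{aT\wh r},\qquad
|\Lambda|\asymp\frac{\mu^2p^{\delta_1}}T .
\]
The next iterate is therefore proportional to $e_1+\Lambda xu$. The update for
the transposed data is the same, with $u$ and $v$ exchanged. Initially
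$|x|=(p-2)^{-1/2}$. So the angle between $e_1$ and the $n$th member of the
sequence $\wh A_{0,1},\wh P_{1,1},\wh A_{1,1},\dots$ has tangent
\[
|\Lambda|^n(p-2)^{-1/2}.
\]

(a) Take $\mu=1$, so that $F_t,\xi_t,\eta_t$ are independent processes, and take
$\delta_1=\delta_2=1/2$ and $\beta=1/5$. For every $n\ge2$ the tangent is at
least of order $p^{1/10}$. Thus $D(\wh P_1,P_1)\to1$ on the event, whatever the
stopping rule. Theorem 1 of GT asserts here that
$D(\wh P_1,P_1)=O_p(T^{-1/2})$.

(b) Take $\delta_1\le\delta_2$ and $\max(0,4\delta_1-2)<\beta<2\delta_1$, so
that $\rho\to0$. Choose $\gamma>2$ with $\beta(1-1/\gamma)<\delta_1$, and let
$\mu=T^{1/(2\gamma)}$. Then $|\Lambda|$ grows as a positive power of $p$, and
all iterates after a fixed number are inconsistent. Hence the exponent in
$T\gg p^{2\delta_1}$ cannot be lowered.
\end{example}

\begin{example}\label{ex2}
Take independent Gaussian noises with $\Var(\xi_t)=1$ and
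$\Cov(\vc\eta_t)=I\otimes\Gamma$. Let $P_1\perp P_2$, and write $J=B_1B_1'$.

(a) If $\Gamma=I$ and $A_1'A_2=1/2$, then
\[
S_1=\tfrac34b^4A_2A_2'+b^2(A_2A_2'J+JA_2A_2')+(p-1)J.
\]
As $JA_2$ is not parallel to $A_2$, the vector $A_2$ is not an eigenvector of
$S_1$. Thus $d(B_2,A_2^\perp)$ is positive and does not depend on $T$. When $T$
grows fast enough relative to $p$, the bound (\ref{second}) cannot hold for both
targets.

(b) Let $A_1,A_2,e_3,e_4$ be orthonormal, and let
$\Gamma=I+2e_3e_3'+2e_4e_4'$. Then
\[
S_1=(b^4+2b^2)A_2A_2'+(p-1)\Gamma^2J.
\]
If $\delta_2\ge3/4$, then $b^4\le p$. For large $p$ the top eigenvalue is then
$9(p-1)$, with multiplicity two, so $\M(B_2)$ is not uniquely defined.
\end{example}

\section{Concluding Remarks}\label{sec5}

The rates of Gao and Tsay (2023a) follow from a variance calculation once the
iterates are confined to a non-random ellipsoid. A single non-random projection
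attains the rate for every sample size. Under finite moments, further iterations
can destroy it unless the sample is large enough. The exact sample-size
threshold when $\delta_1>\delta_2$ remains open.

\appendix
\section{Appendix: Proofs}

Both theorems rest on two lemmas. The first is a form of the inequality of Wedin
(1972), whose proof we include. The second is the only probabilistic estimate
needed outside Theorem~\ref{t1}(iii). We also use Weyl's inequality,
$|\sigma_j(G+\Delta)-\sigma_j(G)|\le\|\Delta\|$.

\begin{lemma}\label{l1}
Let $U$ and $W$ hold the $r$ leading left and right singular vectors of $G$, and
suppose that $g=\sigma_r(G)-\sigma_{r+1}(G)>0$. Let $\wh U$ and $\wh W$ hold
those of $\wh G=G+\Delta$. Then $d(\wh U,U)\le2\|\Delta\|/g$. If
$\|\Delta\|\le g/2$, then also
\[
d(\wh U,U)\le2\max(\|U'\Delta\|,\|\Delta W\|)/g.
\]
\end{lemma}

\begin{proof}
Since $d\le1$, it suffices to prove the second claim. Put $J_1=I-\wh U\wh U'$,
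$J_2=I-\wh W\wh W'$ and $R=J_1\wh G=\wh GJ_2$. Then
$\|R\|=\sigma_{r+1}(\wh G)\le\sigma_r(G)-g/2$. With
$\Lambda=\operatorname{diag}(\sigma_1(G),\dots,\sigma_r(G))$, the identities
$GW=U\Lambda$ and $G'U=W\Lambda$ give
\[
J_1U\Lambda=RJ_2W-J_1\Delta W,\qquad J_2W\Lambda=R'J_1U-J_2\Delta'U.
\]
So $x=\max(\|J_1U\|,\|J_2W\|)$ satisfies
$\sigma_r(G)x\le(\sigma_r(G)-g/2)x+\max(\|U'\Delta\|,\|\Delta W\|)$.
\end{proof}

\begin{lemma}\label{l2}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $\nu(H)=s\|H\|+\|H\|_F$. For
non-random matrices $H_1,H_2$ with $p_1p_2$ rows and $0\le k\le k_0$,
\[
E\|H_1'\Delta_kH_2\|_F^2\lesssim\nu(H_1)^2\nu(H_2)^2/T.
\]
\end{lemma}

\begin{proof}
Write $y_t=Lz_t+\vc(\eta_t)$, where $L=[R_1\otimes L_1,R_2\otimes L_2]$ and
$z_t=(f_t',\vc(\xi_t)')'$. Note that $\|L\|_F\lesssim s$. The $L^{2\gamma}$ norm
of $h'y_t$ is at most $Cm(h)$, where $m(h)=\|L'h\|+\|h\|$. Hence
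$x_t=(h_1'y_t)(h_2'y_{t-k})$ has $L^\gamma$ norm at most $Cm(h_1)m(h_2)$. For
$l>k$, the covariance inequality of Davydov (1968) states that
\[
|\Cov(x_t,x_{t+l})|\le C\alpha(l-k)^{1-2/\gamma}
\|x_t\|_{L^\gamma}\|x_{t+l}\|_{L^\gamma}.
\]
Using Cauchy--Schwarz for $l\le k$, we obtain
$E(h_1'\Delta_kh_2)^2\lesssim m(h_1)^2m(h_2)^2/T$. Now sum over the columns of
$H_1$ and $H_2$. The columns $h$ of a matrix $H$ satisfy
$\sum_hm(h)^2\le2\|L'H\|_F^2+2\|H\|_F^2\lesssim\nu(H)^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}(i) and (ii)]
We treat the update of the front loading. The other update is symmetric, and
$c_0$ and $Z$ below are chosen to serve both. Define $G(V)$ and $\Delta(V)$ by
putting $\Sigma_k$ and $\Delta_k$ in place of $\wh\Sigma_k$ in (\ref{blocks}),
so that $\wh G(V)=G(V)+\Delta(V)$.

\emph{The signal.} The noise is white, so for each fixed $V$ the blocks of
$G(V)$ are
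\[
(1-k/T)\,L_1\Cov(F_tR_1'v_i,F_{t-k}R_1'v_j)L_1'.
\]
Hence the columns of $G(V)$ lie in $\M(A_1)$ and its rows lie in
$\M(I\otimes A_1)$. For a unit vector $x\in\M(A_1)$, Assumption~\ref{a4}(i)
gives
\begin{align*}
\|x'G(V)\|^2&=\sum_{k=1}^{k_0}(1-k/T)^2
\big\|V'R_1\Cov(F_t'L_1'x,f_{t-k})(V'R_1\otimes L_1)'\big\|_F^2\\
&\gtrsim\sigma_{r_2}(V'R_1)^4\,\sigma_{r_1}(L_1)^4
\gtrsim\sigma_{r_2}(V'P_1)^4\,a^4 .
\end{align*}
Since $\sigma_{r_2}(V'P_1)^2=1-d(V,P_1)^2$, there is a constant $c_0>0$ such
that
\begin{equation}\label{signal}
\sigma_{r_1}(G(V))\ge c_0a^2,\quad\sigma_{r_1+1}(G(V))=0
\qquad\text{if $V=P_{0,1}$ or $d(V,P_1)\le1/2$.}
\end{equation}

\emph{The ellipsoid.} Let $\ve=q/(2p)\le1/2$. Call $V$ \emph{admissible} if
$V=P_{0,1}$ or $d(V,P_1)\le\ve$. Put
\[
K=[P_{0,1},\,P_1,\,\ve I_{p_2}].
\]
Each column $v$ of an admissible $V$ equals $Kw$ with $\|w\|^2\le2$. This is
clear for $V=P_{0,1}$. Otherwise write $v=P_1(P_1'v)+(I-P_1P_1')v$, where the
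last term has norm at most $\ve$. Since $v\otimes J=(K\otimes J)(w\otimes I)$
for any matrix $J$, we have, for $J_1,J_2\in\{I_{p_1},A_1\}$,
\[
\|(v_i\otimes J_1)'\Delta_k(v_j\otimes J_2)\|
\le2\|(K\otimes J_1)'\Delta_k(K\otimes J_2)\|_F .
\]
The right side does not depend on $V$. Moreover, $\|K\|\lesssim1$ and
$\|K\|_F\lesssim q/\sqrt p\le s$, so $\nu(K\otimes I_{p_1})\lesssim q$ and
$\nu(K\otimes A_1)\lesssim s$. The number of blocks is fixed. By Lemma~\ref{l2},
there is thus one random variable $Z=O_p(1)$ such that, for all admissible $V$
simultaneously,
\begin{equation}\label{noise}
\|\Delta(V)\|\le\frac{Zq^2}{\sqrt T},\qquad
\max\{\|A_1'\Delta(V)\|,\|\Delta(V)(I\otimes A_1)\|\}\le\frac{Zsq}{\sqrt T}.
\end{equation}
Taking $V=P_{0,1}$, the first bound of Lemma~\ref{l1} proves (i).

\emph{The induction.} Under (\ref{size}), the event $Z\theta\le c_0/4$ has
probability tending to one. As $q^2\le sp$, on this event
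$\|\Delta(V)\|\le c_0a^2/4$ for every admissible $V$. By (\ref{signal}),
(\ref{noise}) and the second bound of Lemma~\ref{l1}, the update $\wh A$
computed from any admissible $V$ satisfies
\[
d(\wh A,A_1)\le\frac{2Z}{c_0}\,\frac{sq}{a^2\sqrt T}
=\frac{4Z\theta}{c_0}\,\ve\le\ve .
\]
So $\wh A$ is admissible for the next update. The starting value is admissible.
Therefore every iterate is admissible and obeys this bound, which proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}(iii)]
Here a standard net argument extends the first bound in (\ref{noise}) to all
$V$; see Vershynin (2018, Sections 2.8, 4.2 and 4.4). Let $\|H\|_*$ be the
maximum of $|(v\otimes u)'H(\tilde v\otimes\tilde u)|$ over unit vectors
$u,\tilde u\in\mathbb R^{p_1}$ and $v,\tilde v\in\mathbb R^{p_2}$. The unit
sphere of $\mathbb R^n$ has a $1/8$-net of at most $17^n$ points. Restricting a
multilinear form in at most four unit vectors to such nets lowers its maximum by
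at most one half. So union bounds over $\exp(Cp)$ points suffice.

Use $L$ and $z_t$ from the proof of Lemma~\ref{l2}, and put $n_t=\vc(\eta_t)$
and $z=\{z_t\}$. For $k\ge1$,
\[
\Delta_k=E(\Delta_k\mid z)+\frac1T\sum_t(Lz_tn_{t-k}'+n_tz_{t-k}'L')
+\frac1T\sum_tn_tn_{t-k}' .
\]
The rows and columns of the first term lie in $\M(L)$. Apply Lemma~\ref{l2} with
$H_1=H_2$ an orthonormal basis of $\M(L)$. By Jensen's inequality, this term has
Frobenius norm $O_p(s^2/\sqrt T)$.

For the second term, condition on $z$ and fix a coordinate $l$. The sum
$\sum_tz_{l,t}u'\eta_{t\pm k}v$ exceeds $x$ in absolute value with probability
at most $2\exp(-cx^2/\sum_tz_{l,t}^2)$. Since $\sum_tz_{l,t}^2=O_p(T)$ and
$\|L\|_F\lesssim s$, this term is $O_p(s\sqrt{p/T})$ in $\|\cdot\|_*$.

For the third term, split $\sum_t(u'\eta_tv)(\tilde u'\eta_{t-k}\tilde v)$ by
the parity of $\lfloor t/k\rfloor$. Each part is a sum of independent centred
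variables with bounded sub-exponential norms. By Bernstein's inequality, it
exceeds $x$ in absolute value with probability at most
$2\exp\{-c\min(x^2/T,x)\}$. This term is therefore $O_p(\sqrt{p/T}+p/T)$ in
$\|\cdot\|_*$.

Altogether $\|\Delta_k\|_*=O_p(q^2/\sqrt T)$. Hence
$\|\Delta(V)\|\le Zq^2/\sqrt T$ for all semi-orthogonal $V$, with a new
$Z=O_p(1)$. Put $\ve_1=2Z\rho/c_0$. If $\ve_1\le1/2$, then (\ref{signal}),
Lemma~\ref{l1} and induction give $d^*\le\ve_1$. Otherwise $d^*\le1<2\ve_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
By symmetry we consider only $\wh B_2$. Write
$\Sigma_0=\Sigma_F+\Sigma_\xi+\Sigma_\eta$ for the covariances of the three
terms in (\ref{model}). We use the bounds
\[
\|\Sigma_F\|_F\lesssim a^2,\quad\|\Sigma_\xi\|_F\lesssim b^2,\quad
\|\Sigma_\eta\|\lesssim1,\quad\|\wh\Pi-\Pi\|\le\omega,\quad
\|\cU(H)\|\le\min(\|H\|_F,\sqrt{p_2}\,\|H\|).
\]
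Lemma~\ref{l2} with $H_1=H_2=I$ gives $\|\Delta_0\|_F=O_p(p^2/\sqrt T)$. Since
$\wh N-N=\cU\{\Delta_0\wh\Pi+\Sigma_0(\wh\Pi-\Pi)\}$,
\[
\|\wh N-N\|\le O_p(p^2/\sqrt T)+C(a^2+b^2+\sqrt p\,)\,\omega .
\]
The term $a^2\omega$ can be absorbed. If $\delta_1\ge\delta_2$, then $a\le b$.
If $\delta_1<\delta_2$, then $\theta=p^{\delta_1}T^{-1/2}\to0$, and
Theorem~\ref{t1}(ii) gives $a^2\omega=O_p(p^2/\sqrt T)$. Thus
\begin{equation}\label{Nerr}
\|\wh N-N\|=b^2\,O_p\{p^{2\delta_2}T^{-1/2}+(1+\kappa)\omega\}.
\end{equation}

Let $N_0=\cU(\Sigma_\xi\Pi)$. Then $\|N_0\|\lesssim b^2$. Because
$\Sigma_F\Pi=0$, we also have $\|N-N_0\|\lesssim\sqrt p=\kappa b^2$. The columns
of $N_0$ lie in $\M(A_2)$. By Assumptions \ref{a3} and \ref{a5}(i), all $k_1k_2$
singular values of $Q_1'R_2\otimes B_1'L_2$ are of order $b$. So, by
Assumption~\ref{a5}(ii), every unit vector $x\in\M(A_2)$ satisfies
\[
\|x'N_0\|=\big\|(R_2\otimes x'L_2)\Cov(\vc\xi_t)
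(Q_1'R_2\otimes B_1'L_2)'\big\|_F\gtrsim b^2 .
\]
Hence $\M(N_0)=\M(A_2)$ and $\sigma_{k_1}(N_0)\gtrsim b^2$. Lemma~\ref{l1},
applied to $N_0$ and $\wh N$, now gives (\ref{bias}), since $\omega\le2$.

If $\delta_2<3/4$, then $\kappa\to0$. Weyl's inequality gives
$\sigma_{k_1}(N)\gtrsim b^2$ and $\sigma_{k_1+1}(N)=o(b^2)$, which proves
(\ref{gap}). Whenever (\ref{gap}) holds,
\[
\sigma_{k_1}(N)-\sigma_{k_1+1}(N)
\ge\frac{\lambda_{k_1}(S_1)-\lambda_{k_1+1}(S_1)}{2\|N\|}
\gtrsim\frac{b^2}{1+\kappa}.
\]
Lemma~\ref{l1}, applied to $N$ and $\wh N$, and (\ref{Nerr}) give
(\ref{second}).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Auddy, A. and Yuan, M. (2022). On estimating rank-one spiked tensors in
the presence of heavy tailed errors. \emph{IEEE Transactions on Information
Theory}, 68. arXiv:2107.09660.

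\item Chen, B., Han, Y., Ji, T. and Xu, K. (2026). Estimation and inference for
matrix factor models with unknown loading groups. arXiv:2612.15700.

\item Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for
high-dimensional tensor time series. \emph{Journal of the American Statistical
Association}, 117, 94--116.

\item Davydov, Yu.\ A. (1968). Convergence of distributions generated by
stationary stochastic processes. \emph{Theory of Probability and Its
Applications}, 13, 691--696.

\item Gao, Z. and Tsay, R. S. (2023a). Denoising and multilinear
projected-estimation of high-dimensional matrix-variate factor time series.
arXiv:2309.02674.

\item Gao, Z. and Tsay, R. S. (2023b). A two-way transformed factor model for
matrix-variate time series. \emph{Econometrics and Statistics}, 27.
arXiv:2011.09029.

\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model
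estimation by iterative projection. \emph{Annals of Statistics}, 52.
arXiv:2006.02611.

\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for
high-dimensional time series. \emph{Biometrika}, 98, 901--918.

\item Luo, Y., Raskutti, G., Yuan, M. and Zhang, A. R. (2021). A sharp blockwise
tensor perturbation bound for orthogonal iteration. \emph{Journal of Machine
Learning Research}, 22. arXiv:2008.02437.

\item Mendelson, S. (2002). Geometric parameters of kernel machines. In
\emph{Computational Learning Theory (COLT 2002)}, 29--43. Springer.

\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge
University Press.

\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued
high-dimensional time series. \emph{Journal of Econometrics}, 208, 231--248.

\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular
value decomposition. \emph{BIT}, 12, 99--111.

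\item Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for
large-dimensional matrix factor models. \emph{Journal of Econometrics}, 229,
201--217.
\end{list}

\end{document}
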